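# On k-Median Coresets at High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coresets for k-median clustering in $\mathbb R^d$. For $\varepsilon\le k^{-1/3}$, their optimal size was recently shown to be $k^{4/3}\varepsilon^{-2}$, up to powers of $\log k$ and $\log(1/\varepsilon)$. We show that the exponent $4/3$ does not persist as $\varepsilon$ tends to zero. In $O(ndk)$ time we compute a coreset of size
$$O\big(k\varepsilon^{-2}(\log^2k+(k/L)^{1/3})\big),\qquad L=1+\frac{\log(1/\varepsilon)}{\log k}.$$
For $\varepsilon\le2^{-k}$ this is within $O(\log^2k)$ of the lower bound $\Omega(k\varepsilon^{-2})$.

The construction works for every fixed power $z\ge1$ of the distances. We prove that the optimal size at high precision is $k^{\max\{1,\,2-2/z\}}\varepsilon^{-2}$, up to a factor $O(\log^2k)$. We also show that our dependence on $L$ is optimal among methods that partition the input and sample uniformly from the parts.

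## 1 Introduction

A coreset for k-median clustering is a weighted subset of the input on which every set of $k$ centers has its true cost, up to a factor $1\pm\varepsilon$. Har-Peled and Mazumdar [11] gave coresets of size $O(k\varepsilon^{-d}\log n)$ for $n$ points in $\mathbb R^d$. Chen [3] obtained the first bound polynomial in $d$, by splitting the input into ring sets and sampling from each. His algorithm takes $O(ndk\log(1/\lambda))$ time, fails with probability at most $\lambda$, and returns
$$O\big(k\varepsilon^{-2}\log n\,(kd\log(1/\varepsilon)+k\log k+k\log\log n+\log(1/\lambda))\big)$$
points.

Feldman and Langberg [9] reduced the size to $\tilde O(kd\varepsilon^{-2})$, and Sohler and Woodruff [19] removed the dependence on $d$. Further work [14, 6, 4, 5, 13, 1] led to the bound $\tilde O(\min\{k^{4/3}\varepsilon^{-2},k\varepsilon^{-3}\})$. When distances are raised to the power $z$, the bound is $\tilde O(\min\{k^{(2z+2)/(z+2)}\varepsilon^{-2},k\varepsilon^{-z-2}\})$. For k-median, Prabhu *et al.* [16] also obtained size $\tilde O(k\sqrt d\,\varepsilon^{-2})$.

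Cohen-Addad *et al.* [4] proved a lower bound of $\Omega(k\varepsilon^{-2})$, which was conjectured to be tight. Huang *et al.* [13] refuted the conjecture. Recently, Hu *et al.* [12] and Prabhu *et al.* [16] showed that the dimension-free bounds above are optimal for all $k$ and $\varepsilon$, up to polylogarithmic factors. These factors include powers of $\log(1/\varepsilon)$. The results therefore leave open the coefficient of $\varepsilon^{-2}$, as a function of $k$, when $\varepsilon\to0$.

**Our results.** Let $L=1+\log(1/\varepsilon)/\log k$. With the running time and failure probability of [3], we compute a k-median coreset of size
$$O\left(\frac{k}{\varepsilon^2}\left(\log^2k+\min\left\{\Big(\frac kL\Big)^{1/3},\Big(\frac{d\log k}{L}\Big)^{1/2}\right\}\right)+\frac{\log(1/\lambda)}{\varepsilon^2}\right).$$
Take $\lambda$ constant. The size is always $O(k^{4/3}\varepsilon^{-2})$, with no logarithmic factor, and it is $o(k^{4/3}\varepsilon^{-2})$ when $k$ and $L$ grow. For $\varepsilon\le2^{-\min\{k,d\}}$ it is $O(k\varepsilon^{-2}\log^2k)$. Thus the conjectured bound does hold at high precision, up to $\log^2k$.

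For a general power $z$ and constant $\lambda$, the size is
$$O\Big(\varepsilon^{-2}\big(k(k/L)^{z/(z+2)}+k^{\max\{1,\,2-2/z\}}\log^2k\big)\Big).$$
We give a lower bound for each term. The second, without $\log^2k$, is necessary for every coreset when $\varepsilon$ is small. Hence the exponent of $k$ at high precision is exactly $\max\{1,2-2/z\}$, which is smaller than $(2z+2)/(z+2)$ for every $z$. The first term is necessary for uniform sampling from any partition of the input, when the error is measured in expectation.

Our gain is polynomial in $k$ only when $\log(1/\varepsilon)\ge k^{\Omega(1)}$. By [12, 16], this is unavoidable in unrestricted dimension. We do not improve the bound $\tilde O(k\varepsilon^{-z-2})$, which is the better one for large $\varepsilon$.

The factor $k^{1/3}$ comes from distant centers, each of which can exploit the sampling error in many clusters at once [5, 13]. We reduce this error by cutting Chen's ring sets with the hash functions of Datar *et al.* [7]. On the resulting pieces, every cost function has normalized variance roughly $1/L$ on average. The number of pieces is still below the sample size.

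The idea that a fine partition makes all clustering costs simple goes back to Feldman *et al.* [10]. They replace each piece by a point, whereas we use the pieces to reduce variance. Our analysis uses chaining, as in [4], and the trade-off between the number of clusters and their distance to the centers, as in [5, 13]. We cannot afford to lose any power of $\log(1/\varepsilon)$ in the chaining, and we avoid this loss with the ellipsoid theorem of Talagrand [20].

Section 2 fixes notation. Section 3 contains the construction and the main theorem, and Section 4 contains the lower bounds. Section 5 combines them, and Section 6 lists open problems. The chaining tools are in Appendix A.

## 2 Problem definition

Fix $z\ge1$; k-median clustering is the case $z=1$. Throughout, $k\ge2$, $0<\varepsilon,\lambda\le1/2$, and $\log$ is to base two. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ for $a=\Theta(b)$. All constants may depend on $z$. We use the real RAM, with floors, logarithms, and uniform and Gaussian draws at unit cost.

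A *center set* is a tuple $C=(c_1,\dots,c_k)$ of points of $\mathbb R^d$, with repetitions allowed. Let $\mathbf d(p,C)=\min_l\|p-c_l\|$. The *cost* of a set $Q$ with positive real weights $w_p$ is $\nu_C(Q)=\sum_{p\in Q}w_p\,\mathbf d(p,C)^z$. The input $P$ consists of $n$ points of weight one.

**DEFINITION 2.1.** *A weighted subset $\mathcal S\subseteq P$ is a* $(k,\varepsilon)$-coreset *of $P$ if $|\nu_C(\mathcal S)-\nu_C(P)|\le\varepsilon\nu_C(P)$ for every center set $C$.*

Let $\omega=k^{\max\{0,\,1-2/z\}}$. For $u\ge0$, let
$$\Gamma(u)=\begin{cases}\min\{(ku)^{1/3},(ud\log k)^{1/2}\}&\text{if }z=1,\\ (ku)^{z/(z+2)}&\text{if }z>1.\end{cases}$$

## 3 The coreset construction

### 3.1 The algorithm

**3.1.1 Step 1: partitioning P.** Sampling $2k$ centers by the $D^z$ rule takes $O(ndk)$ time, and their expected cost is $O(1)$ times the optimal cost for $k$ centers [21]. We keep the best set $\mathcal A=\{a_i\}$ from $O(\log(1/\lambda))$ runs, and denote its cost by $\Phi$. With probability at least $1-\lambda/3$,
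$$\Phi\lesssim\nu_C(P)\quad\text{for all }C.\tag{1}$$
If $\Phi=0$, then $P$ has at most $2k$ distinct points and we return them.

Let $P_i$ be the set of points served by $a_i$, ignoring empty clusters. Define $R_i$ by
$$|P_i|R_i^z=\nu_{\mathcal A}(P_i)+\Phi/k.$$
For $p\in P_i$, let $r_p=2^jR_i$, where $j\ge0$ is the least integer with $\|p-a_i\|\le2^jR_i$. The points with given $i$ and $j$ form the *ring set* $P_{i,j}$. A ring set and its points are *inner* if $j\le\phi=\lceil\log(k/\varepsilon)\rceil$. The other points of $P_i$ form the *outer set* $O_i$. Let
$$M=\sum_{p\in P}r_p^z,\qquad\mu(p)=r_p^z/M,\qquad\mu_i=\mu(P_i).$$

**3.1.2 Step 2: cutting the ring sets.** We divide $P$ into *strata*. Each outer set is a stratum. If $\varepsilon>k^{-16}$, each inner ring set is also a stratum, and we put $\eta=1$. Otherwise, put
$$h=\min\{k,\lfloor\tfrac14\log(1/\varepsilon)\rfloor\},\qquad J=\lceil k^6\log(1/\lambda)\rceil,\qquad\eta=\frac{\log k}{h}.$$
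Split each inner ring set $P_{i,j}$ arbitrarily into at most $J$ *batches* of at most $\lceil|P_{i,j}|/J\rceil$ points. A batch that is not a singleton has mass at most $2\mu(P_{i,j})/J$.

For each batch independently, draw standard Gaussian vectors $g_1,\dots,g_h$ and uniform shifts $\zeta_1,\dots,\zeta_h\in[0,1)$. Define $Z:\mathbb R^d\to\mathbb Z^h$ by
$$Z_u(x)=\lfloor\langle g_u,x\rangle+\zeta_u\rfloor.$$
Label each point $p$ of the batch by $Z((p-a_i)/r_p)$. The points whose labels have $\ell_1$ norm above $2h$ form one *overflow* stratum. The rest of the batch is grouped into strata by label.

**3.1.3 Step 3: random sampling.** Let
$$s=\varepsilon^{-2}\big(k\Gamma(\eta)+k\omega\log^2k+k^{2-2/z}\log(1/\lambda)\big).$$
If $s\ge n$, return $P$. Otherwise, from each nonempty stratum $Q$ make $n_Q=\lceil s\mu(Q)\rceil$ independent draws, according to $\mu$ conditioned on $Q$.

A draw $\alpha$ from $Q$ has *mass* $m_\alpha=\mu(Q)/n_Q\le1/s$. Its point $p_\alpha$ enters $\mathcal S$ with weight $m_\alpha/\mu(p_\alpha)$. In an inner stratum the draws are uniform, and their weights add up to exactly $|Q|$.

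### 3.2 Proof of correctness

We fix $\mathcal A$ and assume (1). Given $C$, let $D_i=\mathbf d(a_i,C)$, and let $t_i$ be the least number in $\{1,2,4,\dots\}$ with $D_i\le t_iR_i$. Put
$$B=B(C)=\sum_i\mu_it_i^z\ge1,\qquad V=\omega B^{2-2/z}.$$
For $p\in P_i$, let $f_C(p)=(\mathbf d(p,C)^z-D_i^z)/r_p^z$. Finally, let
$$\operatorname{err}(C)=\sum_\alpha m_\alpha f_C(p_\alpha)-\sum_{p\in P}\mu(p)f_C(p).$$

**LEMMA 3.1.** *For every center set $C$:*

*(i) $|\nu_C(\mathcal S)-\nu_C(P)|\lesssim(|\operatorname{err}(C)|/B+\varepsilon)\,\nu_C(P)$.*

*(ii) $\sum_it_i^z\lesssim kB$ and $\sum_i\mu_it_i^{2z-2}\lesssim V$.*

*(iii) $|f_C(p)|\lesssim t_i^{z-1}$ for $p\in P_i$. If $B>\varepsilon^{-z}$, then $|\operatorname{err}(C)|\lesssim\varepsilon B$.*

*Proof.* For $p\in P_i$ we have $R_i^z\le r_p^z\le R_i^z+2^z\|p-a_i\|^z$. Hence $M\mu_i\asymp|P_i|R_i^z$, $M\asymp\Phi$, and $\mu_i\gtrsim1/k$.

Since $D_i\le\mathbf d(p,C)+\|p-a_i\|$, inequality (1) gives $\sum_i|P_i|D_i^z\lesssim\nu_C(P)$. As $t_i\le1+2D_i/R_i$, it follows that $MB\lesssim\nu_C(P)$. Now
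$$\nu_C(\mathcal S)-\nu_C(P)=M\operatorname{err}(C)+\sum_iD_i^z\big(w(\mathcal S\cap O_i)-|O_i|\big),$$
where $w(\cdot)$ denotes total weight. Both $w(\mathcal S\cap O_i)$ and $|O_i|$ are at most $M\mu_i/(2^\phi R_i)^z\lesssim\varepsilon|P_i|$. This proves (i).

The first part of (ii) follows from $\mu_i\gtrsim1/k$. The second is Jensen's inequality if $z\le2$. For $z>2$ it follows from $t_i^{z-2}\lesssim(kB)^{1-2/z}$.

For (iii), note that $|\mathbf d(p,C)-D_i|\le r_p$ and $D_i\le t_ir_p$. This bounds $f_C$, and gives $|\operatorname{err}(C)|\lesssim\sum_i\mu_it_i^{z-1}\le B^{1-1/z}$. □

For each draw $\alpha$, let $p'_\alpha$ be an independent draw from the same stratum. The effect of Step 2 is measured by
$$U=\max_i\ \sup_C\ \frac1{\mu_i}\sum_{\alpha\text{ inner, in }P_i}m_\alpha\left(\frac{\mathbf d(p_\alpha,C)-\mathbf d(p'_\alpha,C)}{r_{p_\alpha}}\right)^2.$$

**LEMMA 3.2.** *With probability at least $1-\lambda/3$ over Step 2, $\mathbf E[U\mid\text{strata}]\lesssim\eta$.*

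*Proof.* Since $U\le4$, we may assume $\varepsilon\le k^{-16}$. Fix an inner ring set, of mass $\bar\mu$. Translate and scale so that $a_i=0$ and $r_p=1$ on it.

Let $Y_b(C)$ be the part of the sum above that comes from batch $b$. Then $0\le Y_b\le4\mu(b)$, and $Y_b=0$ for a singleton. With respect to the hashing and the draws together, the functions $Y_b$ are independent.

*A fixed center set.* We have $Z(0)=0$ and $\mathbf E|Z_u(x)-Z_u(y)|=\sqrt{2/\pi}\,\|x-y\|$. Consider
$$\hat{\mathbf d}(x)=\min_l\Big(\|c_l\|+\frac{\sqrt{\pi/2}}{h}\sum_{u=1}^h\big(|Z_u(x)-Z_u(c_l)|-|Z_u(c_l)|\big)\Big).$$
The $l$th expression has mean $\|x-c_l\|$. Its summands are independent, and are bounded in absolute value by $|Z_u(x)|\le|\langle g_u,x\rangle|+1$. For $\|x\|\le1$ they are therefore $O(1)$-subgaussian, and
$$\mathbf E\big(\hat{\mathbf d}(x)-\mathbf d(x,C)\big)^2\lesssim(\log k)/h=\eta.$$
The function $\hat{\mathbf d}$ is constant on each stratum other than the overflow. By Chebyshev's inequality, a point overflows with probability at most $4/h$. Given the strata, the mean of $Y_b(C)$ is $2\sum_{Q\subseteq b}\mu(Q)\operatorname{Var}_Q\mathbf d(\cdot,C)$, which is at most
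$$2\sum_{x\in b}\mu(x)\Big(\big(\hat{\mathbf d}(x)-\mathbf d(x,C)\big)^2+\mathbf 1[x\text{ overflows}]\Big).$$
Hence $\mathbf EY_b(C)\lesssim\eta\,\mu(b)$.

*All center sets.* We first show that, for finitely many points $x$ in the unit ball, numbers $\beta_x$, and independent standard Gaussians $g_x$,
$$\mathbf E\sup_c\Big|\sum_xg_x\beta_x(\|x-c\|-\|c\|)\Big|\lesssim\Big(\sum_x\beta_x^2\Big)^{1/2}.\tag{2}$$
For a standard Gaussian vector $\xi$,
$$\|x-c\|-\|c\|=\sqrt{\pi/2}\ \mathbf E_\xi\int_0^{\langle\xi,x\rangle}\operatorname{sign}(v-\langle\xi,c\rangle)\,dv.$$
So the left side of (2) is at most a constant times
$$\int_{\mathbb R}\mathbf E\Big|\sum_xg_x\beta_x\mathbf 1[v\text{ lies between }0\text{ and }\langle\xi,x\rangle]\Big|\,dv\le\int_{\mathbb R}\Big(\sum_x\beta_x^2\,e^{-v^2/2}\Big)^{1/2}dv.$$
This proves (2).

On the unit ball, $\mathbf d(x,C)-D_i=\min_lG_l^C(x)$, where
$$G_l^C(x)=\min\{2,\|c_l\|-D_i\}+\|x-c_l\|-\|c_l\|.$$
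Indeed, a truncated term is at least $1$, while the center nearest to the origin gives at most $1$. Let $x$ range over the points $p_\alpha,p'_\alpha$ in the ring set, each with its mass $m_x$. By Cauchy–Schwarz,
$$\sum_b\big(Y_b(C)-Y_b(C')\big)^2\lesssim\frac{\bar\mu}J\sum_xm_x\sum_l\big(G_l^C(x)-G_l^{C'}(x)\big)^2.$$
Also $\sum_bY_b(C)^2\lesssim\bar\mu^2/J$. Apply Gaussian symmetrization, then the Sudakov–Fernique comparison [15] given the draws, and then (2) for each $l$. This yields
$$\mathbf E\sup_C\Big|\sum_b\big(Y_b(C)-\mathbf EY_b(C)\big)\Big|\lesssim\mathbf E\sup_C\Big|\sum_bg_bY_b(C)\Big|\lesssim\frac{k\bar\mu}{\sqrt J}.$$
Divide by $\mu_i$ and add these deviations over all inner ring sets. Since $\eta\ge1/k$, we get $\mathbf EU\lesssim\eta+k^2/\sqrt J\lesssim\eta$.

*High probability.* Changing the hash function of a batch $b\subseteq P_i$ changes $\mathbf E[U\mid\text{strata}]$ by at most $4\mu(b)/\mu_i$, and not at all for a singleton. The squares of these bounds add up to $O(k/J)$. By McDiarmid's inequality, with probability at least $1-\lambda/3$ the conditional mean exceeds $\mathbf EU$ by $O(\sqrt{k\log(3/\lambda)/J})=O(\eta)$ at most. □

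Next we parametrize the center sets. Let $a_{\pi(l)}$ be a point of $\mathcal A$ nearest to $c_l$. The *type* of $C$ consists of the map $\pi$ and the numbers $t_i$. By Schoenberg's theorem [17], there is a map $\Psi$ from $\mathbb R^d$ to a Hilbert space with $\|\Psi(x)-\Psi(y)\|^2=\|x-y\|$. Write
$$c_l=a_{\pi(l)}+y_le_l,\qquad\Psi(c_l)=\Psi(a_{\pi(l)})+\sqrt{y_l}\,v_l,$$
where $y_l\ge0$ and $e_l,v_l$ are unit vectors.

Fix a type. Let $n_{i,l}$ be the unit vector along $a_i-a_{\pi(l)}$, or zero if these points coincide. For $p\in P_i$, let
$$\tau_p=\max\{1,t_iR_i/r_p\}\le t_i,\qquad\theta_p(y)=\min\Big\{1,\sqrt{y/(12\tau_pr_p)}\Big\},$$
$$\chi_p=\frac{p-a_i}{r_p},\qquad\psi_p=\frac{\Psi(p)-\Psi(a_i)}{\sqrt{r_p}}.$$
The vectors $\chi_p$ and $\psi_p$ have norm at most one. For two center sets $C,C'$ of this type, define
$$\begin{aligned}\operatorname{len}_p&=\max_l|\theta_p(y_l)-\theta_p(y'_l)|,\\ \operatorname{off}_i&=\max_l|\langle n_{i,l},e_l-e'_l\rangle|,\\ \operatorname{lin}_p&=\max_l|\langle\chi_p,e_l-e'_l\rangle|+\max_l|\langle\psi_p,v_l-v'_l\rangle|.\end{aligned}$$

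**LEMMA 3.3.** *For $C,C'$ of the same type and $p\in P_i$,*
$$|f_C(p)-f_{C'}(p)|\lesssim t_i^{z-1}\big(\tau_p\operatorname{len}_p+\tau_p\operatorname{off}_i+\operatorname{lin}_p\big).$$

*Proof.* Write $a=a_i$, $r=r_p$ and $T=\tau_pr$. The distances from $a$ and $p$ to $C$ and $C'$ are at most $2T\le2t_ir$. So it is enough to show, for $q\in\{a,p\}$, that
$$|\mathbf d(q,C)-\mathbf d(q,C')|\lesssim T(\operatorname{len}_p+\operatorname{off}_i)+r\operatorname{lin}_p.\tag{3}$$
Assume $\mathbf d(q,C)\le\mathbf d(q,C')$, and let $c_l$ serve $q$ in $C$. We drop the index $l$ and write $\bar a=a_{\pi(l)}$. The left side of (3) is at most $\|q-c'\|-\|q-c\|$, and also at most $2T$.

We have $y\le\|a-c\|\le3T$. If $y'>12T$, then $\operatorname{len}_p\ge1/2$ and (3) holds. Otherwise,
$$|\sqrt y-\sqrt{y'}|\lesssim\sqrt T\operatorname{len}_p,\qquad|y-y'|\lesssim T\operatorname{len}_p.$$
Let $A=\|a-\bar a\|$. By the choice of $\bar a$, we have $\|a-c\|\ge\max\{y,A/2\}$, and likewise for $c'$. Also
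$$\|a-c\|^2=A^2+y^2-2Ay\langle n_{i,l},e\rangle.$$
Subtract the same identity for $c'$, and divide by $\|a-c\|+\|a-c'\|$. This gives
$$\big|\|a-c\|-\|a-c'\|\big|\le3|y-y'|+2y\operatorname{off}_i\lesssim T(\operatorname{len}_p+\operatorname{off}_i),\tag{4}$$
which settles the case $q=a$.

Let $q=p$. If $\tau_p\le4$, then $T\le4r$, and (3) follows from (4) and the polarization identity
$$\|p-c\|=\|a-c\|+\|p-\bar a\|-A-2\sqrt{ry}\,\langle\psi_p,v\rangle.$$
If $\tau_p>4$, the minimality of $t_i$ puts all centers of $C$ and $C'$ at distance more than $T/2$ from $a$. They are then at distance more than $T/4$ from $p$. We use
$$\|p-c\|^2=\|a-c\|^2+\|p-a\|^2-2r\langle\chi_p,\bar a-a\rangle-2ry\langle\chi_p,e\rangle.$$
Since $\|a-c'\|\le A+y'\lesssim T$, inequality (4) yields
$$\big|\|p-c\|^2-\|p-c'\|^2\big|\lesssim T^2(\operatorname{len}_p+\operatorname{off}_i)+rT\operatorname{lin}_p.$$
Dividing by $\|p-c\|+\|p-c'\|\ge T/2$ proves (3). □

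Let $F_\alpha(C)=f_C(p_\alpha)-f_C(p'_\alpha)$, and define the pseudometric $\rho$ by
$$\rho(C,C')^2=\sum_\alpha m_\alpha\big(F_\alpha(C)-F_\alpha(C')\big)^2.$$
The chaining functional $\gamma_2$ and the entropy integral are defined in Appendix A.

**LEMMA 3.4.** *Fix all the draws, and let $\mathcal T$ consist of the center sets of one type with $B\le\varepsilon^{-z}$. Then*
$$\gamma_2(\mathcal T,\rho)\lesssim\sqrt{kV}\log(kB)+B^{1-1/(z+2)}\sqrt{k\Gamma(U)}.$$

*Proof.* Let $x$ range over all the points $p_\alpha,p'_\alpha$, with mass $m_x$ and cluster index $i(x)$. Put $\beta_x=m_xt_{i(x)}^{2z-2}$, so that $\sum_x\beta_x\lesssim V$. We combine Lemma 3.3 with three observations.

- By Lemma 3.1(iii), the term $\tau_x\operatorname{len}_x$ may be replaced by $\min\{1,t_{i(x)}\operatorname{len}_x\}$.
- Since $t_i\lesssim(kB)^{1/z}\le k/\varepsilon$, every outer point has $\tau_x\lesssim1$.
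- An inner draw in $P_i$ has $|F_\alpha(C)|\lesssim t_i^{z-1}|\mathbf d(p_\alpha,C)-\mathbf d(p'_\alpha,C)|/r_{p_\alpha}$. So the inner draws of $P_i$ contribute $O(\mu_it_i^{2z-2}U)$ to $\rho^2$.

For the inner draws of each cluster, take the smaller of the two bounds and use $\min\{a,b+c\}\le\min\{a,b\}+c$. We obtain $\rho\lesssim\rho_1+\rho_2+\rho_3$, where
$$\begin{aligned}\rho_1^2&=\sum_x\beta_x\min\{1,t_{i(x)}\operatorname{len}_x\}^2,\\ \rho_2^2&=\sum_x\beta_x\big(\operatorname{lin}_x^2+\operatorname{off}_{i(x)}^2\big),\\ \rho_3^2&=\sum_i\mu_it_i^{2z-2}\min\{U,t_i^2\operatorname{off}_i^2\}.\end{aligned}$$
By (F1) of Appendix A, we may treat these pseudometrics separately.

*The pseudometric $\rho_1$.* Its diameter is $O(\sqrt V)$. Let $\bar t=\max_it_i\lesssim kB$ and $\Theta(y)=\sum_x\beta_x\theta_x(y)$. Each $\theta_x$ is nondecreasing with values in $[0,1]$, so
$$\rho_1^2\le\bar t^{\,2}\sum_l|\Theta(y_l)-\Theta(y'_l)|.$$
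The range of $\Theta$ has length $O(V)$. Hence $(1+O(k\bar t^{\,2}V/\delta^2))^k$ sets of diameter $\delta$ cover $\mathcal T$. The entropy integral is $O(\sqrt{kV\log(kB)})$.

*The pseudometric $\rho_2$.* Apply Lemma A.1(a) to the vectors $\chi_x$ and to the vectors $\psi_x$, and Lemma A.1(b) to the vectors $n_{i(x),l}$. This gives $\gamma_2(\mathcal T,\rho_2)\lesssim\sqrt{kV}\log k$.

*The pseudometric $\rho_3$.* Assume $U>0$. For a power of two $t$, the clusters with $t_i=t$ have total mass at most $B/t^z$, and there are $O(kB/t^z)$ of them. Hence $\rho_3\le\sum_t\rho_{3,t}$, where
$$\rho_{3,t}=\sqrt{Bt^{z-2}}\,\min\Big\{\sqrt U,\ t\max_{i:\,t_i=t}\operatorname{off}_i\Big\}.$$
Let $I_t$ be the entropy integral of $\rho_{3,t}$. Apply Lemma A.2 to each of the $k$ vectors $e_l$ at scale $\delta/t$, and integrate over $0<\delta<\sqrt U$. With $t_*=(UkB)^{1/(z+2)}$, we get, for each fixed $\vartheta\in(0,1)$,
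$$I_t^2\lesssim kB\,t^{z-2+2\vartheta}\,(UkB/t^z)^{1-\vartheta}=kB\,t_*^z\,(t/t_*)^{\vartheta(z+2)-2}.$$
Choose $\vartheta$ so that the last exponent is $1/2$ for $t\le t_*$, and $-1/2$ for $t>t_*$. Then $I_t\lesssim\sqrt{kBt_*^z}\,\kappa_t^{1/4}$, where $\kappa_t=\min\{t/t_*,t_*/t\}$.

Take numbers $w_t\asymp\kappa_t^{1/8}$ with sum at most one. Intersecting covers of $\rho_{3,t}$-diameter $w_t\delta$ gives a cover of $\rho_3$-diameter $\delta$. So the entropy integral of $\rho_3$ is at most
$$\sum_tI_t/w_t\lesssim\sqrt{kBt_*^z}=B^{1-1/(z+2)}\sqrt{k(kU)^{z/(z+2)}}.$$

If $z=1$, we may instead use the second bound of Lemma A.2, with $t_*=\sqrt{Ud/\log k}$. It gives
$$I_t^2\lesssim kB\sqrt{Ud\log k}\,(t/t_*)^{2\vartheta-1}.$$
Taking $\vartheta\in\{1/4,3/4\}$, the same summation gives $O\big(\sqrt{kB}\,(Ud\log k)^{1/4}\big)$. □

**THEOREM 3.1.** *Let $P$ be a set of $n$ points in $\mathbb R^d$, and let $L=1+\log(1/\varepsilon)/\log k$. In $O(ndk\log(1/\lambda))$ time one can compute a weighted subset of size*
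$$O\Big(\varepsilon^{-2}\big(k(k/L)^{z/(z+2)}+k^{\max\{1,\,2-2/z\}}\log^2k+k^{2-2/z}\log(1/\lambda)\big)\Big)$$
*that is a $(k,\varepsilon)$-coreset of $P$ with probability at least $1-\lambda$. For k-median clustering, the factor $(k/L)^{1/3}$ may be replaced by $\min\{(k/L)^{1/3},(d\log k/L)^{1/2}\}$.*

*Proof.* Fix strata that satisfy Lemma 3.2. Let $\mathcal E$ be the supremum of $|\operatorname{err}(C)|/B(C)$ over the center sets with $B(C)\le\varepsilon^{-z}$. Symmetrization with independent signs $\sigma_\alpha$ gives
$$\mathbf E\,\mathcal E\le\mathbf E\sup_C\frac{|X_C|}{B(C)},\qquad X_C=\sum_\alpha\sigma_\alpha m_\alpha F_\alpha(C),$$
with the supremum over the same center sets.

Condition on the draws. Since $m_\alpha\le1/s$, the vectors $(m_\alpha F_\alpha(C))_\alpha$ have norm $O(\sqrt{V/s})$, and their distances are at most $\rho/\sqrt s$. By Lemma 3.1(ii), there are $(kB_0)^{O(k)}$ types with $B_0\le B<2B_0$. Apply (F2) and Lemma 3.4 to each type, and take a union bound. The expected supremum of $|X_C|/B(C)$ over these types is at most a constant times
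$$\sqrt{k/s}\,\Big(B_0^{-1/z}\sqrt\omega\,\log(kB_0)+B_0^{-1/(z+2)}\sqrt{\Gamma(U)}\Big).$$
Sum over $B_0=1,2,4,\dots$, and average over the draws. Since $\sqrt\Gamma$ is concave and increasing,
$$\mathbf E\,\mathcal E\lesssim\sqrt{k\big(\omega\log^2k+\Gamma(\eta)\big)/s}\le\varepsilon.$$
By Lemma 3.1, changing draw $\alpha$ changes $\mathcal E$ by $O(k^{1-1/z}m_\alpha)$. Also $\sum_\alpha m_\alpha^2\le1/s$. McDiarmid's inequality therefore gives $\mathcal E\lesssim\varepsilon$ with probability at least $1-\lambda/3$.

By Lemma 3.1(i) and (iii), $\mathcal S$ is then a $(k,O(\varepsilon))$-coreset. The three failure probabilities add up to at most $\lambda$. We run the algorithm with $\varepsilon$ divided by a constant, which changes $L$ by a constant factor.

The size of $\mathcal S$ is at most $s$ plus the number of strata. Without hashing, there are $O(k\log(k/\varepsilon))=O(s)$ strata. With hashing, a batch has at most $2^h\binom{3h}h\le16^h\le1/\varepsilon$ labels outside the overflow. Since $\varepsilon\le k^{-16}$, the number of strata is
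$$O(k\phi J/\varepsilon)=O(\varepsilon^{-2}\log(1/\lambda))=O(s).$$
Either $\eta\lesssim1/L$, or $h=k$ and $\Gamma(\eta)\le\log k$. In both cases $s$ obeys the stated bound.

Step 1 takes $O(ndk\log(1/\lambda))$ time. Computing the labels takes $O(ndh)=O(ndk)$ time. Labels outside the overflow have $O(h)$ bits in unary, so a trie groups them in $O(nh)$ time. Step 3 makes at most $2n$ draws, in $O(n)$ time with alias tables. □

## 4 Lower bounds

Both constructions use far-apart copies of a point set, following Huang *et al.* [13]. Both compare two opposite center sets, following Hu *et al.* [12], who found the exponent $2-2/z$ for doubling metrics. For $z\le2$, the first bound is known [4].

**THEOREM 4.1.** *There is a constant $c>0$ such that, for $\varepsilon\le ck^{-1/z}$, some Euclidean point set has only $(k,\varepsilon)$-coresets of size $\Omega(k^{\max\{1,\,2-2/z\}}\varepsilon^{-2})$.*

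*Proof.* Let $G=1$ if $z\le2$, and $G=\lfloor k/2\rfloor$ otherwise. Put $t=2G^{1/z}$ and $q=\lfloor c'/(\varepsilon t)^2\rfloor$, for a small constant $c'$. If $c$ is small enough, then $q\ge1$. Take orthonormal vectors $e_1,\dots,e_{\lfloor k/2\rfloor},u_0,\dots,u_q$. Let $P$ consist of $G$ far-apart copies of the $N=\lfloor k/2\rfloor q$ points $e_i+u_j$ with $j\ge1$.

Suppose that a coreset $\mathcal S$ has at most $|P|/2$ points. Then some copy has at least $N/2$ points missing from $\mathcal S$. In this copy, let $v_i$ be the normalized sum of those $u_j$ for which $e_i+u_j$ is missing. If there are none, let $v_i=u_0$. Let $C^\pm$ consist of the points $t(e_i\pm v_i)$ in this copy, and the origins of the other copies.

The $i$th center is a nearest center of $e_i+u_j$, and the squared distance is
$$2+2t^2-2t(1\pm\langle u_j,v_i\rangle)\asymp t^2.$$
The inner product is zero for a point of $\mathcal S$, and at least $1/\sqrt q$ for a missing point. Hence $\nu_{C^+}(\mathcal S)=\nu_{C^-}(\mathcal S)$, whereas
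$$\nu_{C^-}(P)-\nu_{C^+}(P)\gtrsim Nt^{z-1}/\sqrt q,\qquad\nu_{C^\pm}(P)\lesssim Nt^z.$$
This forces $\varepsilon\gtrsim1/(t\sqrt q)$, which is false for small $c'$. Thus $|\mathcal S|>GN/2\gtrsim kG^{1-2/z}\varepsilon^{-2}$. □

A *stratified sample* is specified by a partition of $P$ and an integer $n_Q\ge1$ for each part $Q$. It consists of $n_Q$ independent uniform draws from each $Q$, with weight $|Q|/n_Q$ each. Chen's coreset has this form, and so does ours when there are no outer points. The *error* of a sample $\mathcal S$ is $\sup_C|\nu_C(\mathcal S)/\nu_C(P)-1|$.

**THEOREM 4.2.** *Let $m\ge k^2$, and suppose that $b=\lceil200\log m/\log k\rceil\le k/2$. There is a Euclidean point set on which every stratified sample with at most $m$ draws has expected error*
$$\Omega\Big(\sqrt{k\,(k/b)^{z/(z+2)}/m}\Big).$$

For constant $\lambda$ and $m$ equal to the size in Theorem 3.1, we have $b\asymp L$. So this bound matches the first term of that theorem.

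*Proof.* Let $t$ be the largest integer with $\lceil t^z\rceil bt^2\le k/2$, so that $t\asymp(k/b)^{1/(z+2)}$. Put $G=\lceil t^z\rceil$, $K=bt^2$ and $q=\lfloor k/2\rfloor$. Take orthonormal vectors $e_j$ and $u_{l,i}$. Let $P$ consist of $G$ far-apart copies of
$$\Big\{te_j+b^{-1/2}\sum_{l=1}^bu_{l,x_l}\ :\ j\in[K],\ x\in[q]^b\Big\}.$$
Scale the weights so that $P$ has total weight one. For a given $l$, a *cell* consists of the points with the same copy, $j$ and $x_l$. There are $N=GKq\le m$ cells, each of weight $1/N$. Let $T_l$ be the sum, over the cells, of the absolute difference between the sample weight and $1/N$.

*The error is $\Omega(T_l/(t\sqrt b))$.* Choose a copy that contributes at least $T_l/G$. Serve the other copies by their points $te_j$. Serve this copy by the centers
$$c_i=tu_{l,i}+\frac1{2\sqrt b}\sum_j\sigma_{j,i}e_j,\qquad i\in[q],$$
where the $\sigma_{j,i}$ are signs. We use at most $k$ centers. A point of the cell $(j,i)$ has $c_i$ as a nearest center, at squared distance
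$$9t^2/4+1-(2+\sigma_{j,i})t/\sqrt b\asymp t^2.$$
So the total cost is $O(1)$. Let $\sigma_{j,i}$ be the sign of the weight error of the cell. The signed cost errors for $\sigma$ and $-\sigma$ then differ by $\Omega(t^{z-1}b^{-1/2}T_l/G)$, as required.

*Some $l$ has $\mathbf ET_l\gtrsim\sqrt{N/m}$.* For a uniform point of $P$, the coordinates $x_l$ are independent, and the index of its part has entropy at most $\log m$. So some $x_l$ has mutual information at most $(\log m)/b\le(\log q)/100$ with this index. Fix such an $l$.

If one value of $x_l$ has probability above $1/2$ in a part, then the entropy of $x_l$ there is at most $1+\frac12\log q\le\frac34\log q$. Such parts therefore have total weight at most $1/25$.

The draws of weight below $1/(10m)$ have total weight at most $1/10$. If the draws of weight above $2/N$ have total weight at least $1/10$, then $T_l\ge1/20$ always, and we are done. Otherwise, call a draw *good* if it is of none of these three kinds. The good draws have total weight at least $3/4$. So at least half of the cells receive expected weight at least $1/(2N)$ from good draws.

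Fix such a cell. Let $\xi_\alpha$ indicate that draw $\alpha$, of weight $w_\alpha$, falls in it, and let $\xi'_\alpha$ be an independent copy. Put $Y=\sum_{\alpha\text{ good}}w_\alpha|\xi_\alpha-\xi'_\alpha|$. Good draws have $\mathbf E\xi_\alpha\le1/2$, so $\mathbf EY\asymp1/N$. Also $\operatorname{Var}Y\le(2/N)\mathbf EY$. The Paley–Zygmund inequality gives $\mathbf E\sqrt Y\gtrsim N^{-1/2}$.

By symmetrization and Khintchine's inequality, the expected weight error of the cell is at least a constant times
$$\mathbf E\Big(\sum_\alpha w_\alpha^2|\xi_\alpha-\xi'_\alpha|\Big)^{1/2}\ge\frac{\mathbf E\sqrt Y}{\sqrt{10m}}\gtrsim\frac1{\sqrt{mN}}.$$
Summing over these cells gives $\mathbf ET_l\gtrsim\sqrt{N/m}$. The theorem follows, since $N/(t^2b)=Gq\asymp kt^z$. □

## 5 Applications

If $\varepsilon\le2^{-k}$, then $k/L\le\log k$. Theorems 3.1 and 4.1 therefore determine the coreset size at high precision, up to a factor that does not depend on $\varepsilon$.

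**THEOREM 5.1.** *For every $z\ge1$ there is a constant $c>0$ with the following property. If $k\ge2$ and $\varepsilon\le c\,2^{-k}$, then the worst-case size of a smallest $(k,\varepsilon)$-coreset, over Euclidean point sets of all dimensions, is*
$$\Omega\big(k^{\max\{1,\,2-2/z\}}\varepsilon^{-2}\big)\quad\text{and}\quad O\big(k^{\max\{1,\,2-2/z\}}\varepsilon^{-2}\log^2k\big).$$
*The upper bound is attained in $O(ndk)$ time, with constant probability.*

## 6 Conclusions

Cutting the ring sets by random hashing lowers the exponent of $k$ in the k-median coreset size from $4/3$ to $1$ as the precision grows. The running time stays that of [3].

Two questions remain. The first is the correct power of $\log k$ in Theorem 5.1. The second is the correct power of $L$ for arbitrary coresets. Theorem 4.2 shows that a better partition cannot improve it, but correlated choices of the sample points might.

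## A Chaining estimates

Let $(T,\rho)$ be a pseudometric space. Let $\mathcal N(T,\rho,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $T$. The *entropy integral* is $\int_0^\infty\sqrt{\ln\mathcal N(T,\rho,\delta)}\,d\delta$. Also,
$$\gamma_2(T,\rho)=\inf\sup_{v\in T}\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(v).$$
The infimum is over nested partitions with one part at level $0$ and at most $2^{2^n}$ parts at level $n$, and $A_n(v)$ is the part containing $v$. We use the following known facts.

**(F1)** [20] The functional $\gamma_2$ is monotone in $T$ and $\rho$, and is at most a constant times the entropy integral. It satisfies $\gamma_2(T,\rho+\rho')\lesssim\gamma_2(T,\rho)+\gamma_2(T,\rho')$. If sets $T_n$ in a space containing $T$ have $\ln|T_n|\lesssim2^n$, then
$$\gamma_2(T,\rho)\lesssim\operatorname{diam}T+\sup_{v\in T}\sum_n2^{n/2}\rho(v,T_n).$$

**(F2)** [20, 8] Let $T$ be a set of vectors of Euclidean norm at most $\Delta$, and let $\sigma$ be a vector of independent signs. With probability at least $1-2e^{-u^2}$, we have $\sup_{v\in T}|\langle\sigma,v\rangle|\lesssim\gamma_2(T,\|\cdot\|)+u\Delta$.

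In the next two facts, $\mathbb B$ is the unit ball of a finite-dimensional Euclidean space, $\|\cdot\|_*$ is a seminorm, and $g$ is a standard Gaussian vector. The seminorm can be made a norm by projecting away its kernel.

**(F3)** (Dual Sudakov inequality [15].) $\ln\mathcal N(\mathbb B,\|\cdot\|_*,\delta)\lesssim(\mathbf E\|g\|_*/\delta)^2$.

**(F4)** (The ellipsoid theorem for 2-convex balls [20, Section 3.1], combined with (F3).) There are sets $T_n$ with $|T_n|\le2^{2^n}$ such that every $v\in\mathbb B$ satisfies
$$\sum_n2^n\operatorname{dist}_*(v,T_n)^2\lesssim(\mathbf E\|g\|_*)^2.$$

**LEMMA A.1.** *Let $w_{x,l}$ be vectors of norm at most one in a Hilbert space, for $x$ in a finite set and $l\le k$. Let the numbers $\beta_x\ge0$ have sum $\beta$. For $v=(v_1,\dots,v_k)$, put*
$$\|v\|_*^2=\sum_x\beta_x\max_l\langle w_{x,l},v_l\rangle^2.$$
*Suppose that either (a) $w_{x,l}$ does not depend on $l$, or (b) for each $l$, the vectors $w_{x,l}$ span at most $2k$ dimensions. Then the set $T$ of $k$-tuples of unit vectors satisfies $\gamma_2(T,\|\cdot\|_*)\lesssim\sqrt{k\beta}\log k$.*

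*Proof.* Project each $v_l$ onto the span of the vectors $w_{x,l}$. The tuples then lie in a ball of radius $\sqrt k$ in a finite-dimensional space $E$. Choose an integer $b$ with $q=2^b\in[2k,4k)$.

We first find an orthogonal decomposition $E=E_0\oplus E_1\oplus\cdots$ with $\dim E_j\le q^{j+2}$, and numbers $s_j$, such that
$$\mathbf E\|g_j\|_*\lesssim s_j,\qquad\|v\|_*\lesssim s_jq^{-j/2}\|v\|\ \text{ on }E_j,\qquad\sum_js_j^2\lesssim\beta\log k.\tag{5}$$
Here $g_j$ is a standard Gaussian vector in $E_j$.

In case (b), take $E_0=E$ and $s_0^2=\beta\log k$. The first condition is the usual bound on the maximum of $k$ Gaussians, and the second follows from $\|v\|_*^2\le\beta\|v\|^2$.

In case (a), let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_x\beta_xw_xw_x^{\mathsf T}$. Their sum is at most $\beta$. Let $H_j$ be spanned by the eigenvectors with index in $[q^j,q^{j+1})$, and let $\Lambda_j$ be the sum of their eigenvalues. Take $E_j=H_j^k$. Then $\mathbf E\|g_j\|_*^2\lesssim\Lambda_j\log k$. Bounding the maximum by the sum gives $\|v\|_*^2\le\lambda_{q^j}\|v\|^2$ on $E_j$. By monotonicity, $\sum_jq^j\lambda_{q^j}\le2\beta$. So (5) holds with $s_j^2=\Lambda_j\log k+q^j\lambda_{q^j}$.

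Next we choose sets $T_{j,n}$ that approximate the unit ball $\mathbb B_j$ of $E_j$.

- For $n<jb$, take $T_{j,n}=\{0\}$.
- For $jb\le n<(j+2)b$, take the sets of (F4).
- For $n=(j+2)b+u$ with $u\ge0$, put $D=q^{j+2}$. By (F3), $\mathbb B_j$ has a net of size $2^D$ and radius $O(s_j/\sqrt D)$. A volume argument refines it to a net $T_{j,n}$ of radius $O(2^{-u}s_j/\sqrt D)$, with $\log|T_{j,n}|\le(u+3)D=(u+3)2^{n-u}$.

For $v\in\mathbb B_j$, consider $\sum_n2^{n/2}\operatorname{dist}_*(v,T_{j,n})$. The first and third ranges contribute geometric series with sum $O(s_j)$. The second contributes $O(\sqrt b\,s_j)$ by Cauchy–Schwarz. For a given $n$, at most two indices $j$ are in the second range, so $\sum_j\log|T_{j,n}|\lesssim2^n$.

Let $T_n$ consist of all sums $\sum_{j\le n/b}\kappa_jw_j$, with $w_j\in T_{j,n}$ and $\kappa_j\in\{1,\frac12,\dots,2^{-j}\}$. Then $\log|T_n|\lesssim2^n$. Given $v=\sum_jv^{(j)}$ in the unit ball of $E$, choose the least allowed $\kappa_j\ge\|v^{(j)}\|$. Then $\sum_j\kappa_j^2\lesssim1$, and
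$$\sum_n2^{n/2}\operatorname{dist}_*(v,T_n)\lesssim\sqrt b\sum_j\kappa_js_j\lesssim\sqrt\beta\,\log k.$$
The unit ball has diameter at most $2\sqrt\beta$. Apply (F1) and scale by $\sqrt k$. □

The first estimate below is a weak form of a bound of Carl and Pajor [2]. We include a short proof.

**LEMMA A.2.** *Let $\|v\|_*=\max_{i\le K}|\langle n_i,v\rangle|$ on $\mathbb R^d$, where $\|n_i\|\le1$ and $K\le2k$. For each fixed $\vartheta\in(0,1)$ and all $\delta>0$,*
$$\ln\mathcal N(\mathbb B,\|\cdot\|_*,\delta)\lesssim\delta^{-2\vartheta}\min\{K^{1-\vartheta},\ d^{1-\vartheta}(\log k)^\vartheta\}.$$

*Proof.* Let $v_1,\dots,v_N\in\mathbb B$ be at pairwise distance more than $\delta$. For $x>0$, the translates of $W=\{v:\|v\|_*\le x\}$ by the vectors $2xv_j/\delta$ are disjoint. Since $W$ is symmetric, each translate has Gaussian measure at least $e^{-2x^2/\delta^2}$ times that of $W$. By Šidák's inequality [18], $W$ has measure at least $\Pr[|\xi|\le x]^K$, where $\xi$ is a standard Gaussian. Hence
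$$\ln N\le2x^2/\delta^2+K\ln\big(1/\Pr[|\xi|\le x]\big).$$
The last logarithm is $O(x^{-2\vartheta/(1-\vartheta)})$ for all $x>0$. Taking $x^2=(K\delta^2)^{1-\vartheta}$ gives $\ln N\lesssim K^{1-\vartheta}\delta^{-2\vartheta}$. A maximal separated set yields a cover of diameter $2\delta$, which proves the first bound.

For the second bound, let $\delta_0=\sqrt{(\log k)/d}$. Fact (F3) gives $\ln\mathcal N\lesssim d(\delta_0/\delta)^2$, which is enough for $\delta\ge\delta_0$. For $\delta<\delta_0$, refine a cover at scale $\delta_0$ by a volume argument. This gives $\ln\mathcal N\lesssim d(1+\ln(\delta_0/\delta))\lesssim d(\delta_0/\delta)^{2\vartheta}$. □
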